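# Time-indexed relaxations without maximum lags: A tight horizon-free bound on fractionality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Resource allocation; Scheduling; Time-indexed formulations; Linear relaxations

## Abstract

This paper determines how fractional a feasible time-indexed linear relaxation can be forced to be. We study the scheduling, alternative-resource and reversal constraints of the framework of Bertsimas, Gupta and Lulli, without maximum time lags. We prove three results.

(a) A feasible relaxation has a solution whose denominator is bounded independently of the horizon and of the lengths of the operations. The bound is an exponential, iterated $O(D^2)$ times, in the remaining data. Here $D$ is the number of distinct durations, lags and dates.

(b) The quadratic height is tight, already for Job Shop Scheduling. With $d$ distinct processing times and at most $d^3$ operations, the number of start times that one operation needs can be a tower of twos of height $\Omega(d^2)$.

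(c) Feasibility can be decided in time linear in the bit length of the horizon, with a factor as in (a). Unconditionally, no deterministic algorithm that is polynomial in this bit length has a factor of subquadratic height.

All results concern exact feasibility within time windows. They do not cover min-sum objectives.

## 1. Introduction

Time-indexed formulations are a standard way to allocate resources over time, mainly because their linear relaxations are strong. Bertsimas, Gupta, and Lulli (2014), henceforth BGL, unify many of them in one framework and report that solvers seldom need to branch. They also identify its weak point: the model grows with the horizon. Their remedy is a heuristic that scales the durations down. Two questions follow.

(a) Does a longer horizon make the relaxation more fractional, or is there a limit that does not depend on the horizon?

(b) Can the durations be scaled down without changing the answer of the relaxation, and how far?

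For an integer job shop these matters are simple. A schedule of $N$ operations has $N$ start times, and one can enumerate their orders. A fractional solution can spread an operation over the whole horizon $T$, and Cramer's rule bounds its denominators only by $2^{\mathrm{poly}(N,T)}$.

We answer both questions for feasibility within time windows. This is the problem that defines the linear programming bound on the makespan, namely the least feasible horizon.

1. **A limit exists.** Without maximum lags, some solution has a denominator bounded independently of the magnitudes of all durations, lags and dates (Theorem 1). One maximum lag can destroy this property (Remark 1).
2. **The limit is a tower of quadratic height.** For job shops with $d$ distinct processing times and at most $d^3$ operations, the worst-case denominator is a tower of twos of height $\Theta(d^2)$ (Theorem 2 and Corollary 1).
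3. **The same tower governs computation.** For job shops, height $\Theta(d^2)$ is necessary and sufficient for deciding the relaxation in time polynomial in $\log T$ (Theorem 3). Exact scaling to a horizon of height $O(d^2)$ is possible, and no polynomial-time scaling reaches height $o(d^2)$ (Corollary 2).

### 1.1. Literature review

We know of no earlier horizon-free bound for these relaxations, and of no non-elementary lower bound. The closest work falls into four groups.

- **Time-indexed formulations.** These go back at least to Pritsker, Watters, and Wolfe (1969). The "by" variables of BGL follow Bertsimas and Stock Patterson (1998). Temporal constraints alone define an integral polytope; see Möhring, Schulz, Stork, and Uetz (2003). Van den Akker, Hurkens, and Savelsbergh (2000) handle the size of the relaxation by column generation.
- **Reducing the time scale.** Frank and Tardos (1987) shrink numerical data while preserving all comparisons with small coefficients. This suffices for integer schedules. For the relaxation, the difficulty is to bound the coefficients that matter. Boland, Hewitt, Marshall, and Savelsbergh (2017) relax time-expanded models by rounding arrival times down to a sparse set of time points. We borrow this relaxation.
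- **Untimed systems.** Fraca and Haddad (2015) characterize reachability in continuous Petri nets. Balasubramanian, Esparza, and Raskin (2021) deduce that a singly exponential scaling factor makes a continuous run integral. Our Lemma 2 adapts their argument. Our results show that durations and deadlines turn the single exponential into a tower, and into nothing worse.
- **Succinct time-expanded problems.** Bläsius, Feilhauer, and Westenfelder (2023) construct flows over time that need exponentially many breakpoints. Encoding computations in periodic constraints, as we do in Appendix C, is a standard idea; see Orlin (1981) and Marathe, Hunt, Stearns, and Radhakrishnan (1998).

### 1.2. Structure of the paper

Section 2 defines the class of systems we study. Section 3 relates it to the BGL framework and to job shops. Section 4 states the bounds on fractionality, and Section 5 their computational consequences. Section 6 concludes. The main proofs are in the appendices.

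### 1.3. Notation and preliminaries

Let $\exp_0(x)=x$, $\exp_{k+1}(x)=2^{\exp_k(x)}$ and $\mathrm{tow}(k)=\exp_k(1)$. A vector $w$ *has denominator* $K$ if $Kw$ is integral. We write $v\wedge R$ for the vector with entries $\min(v_i,R)$, and $e_k$ for the $k$th unit vector. Period $t$ is the interval $[t,t+1)$. Numbers are encoded in binary.

## 2. The modeling framework

### 2.1. Data

We are given a horizon $T\ge2$ and a finite set of operations. In BGL, an operation is the use of a resource by a request. Operation $o$ has an integer window $[\underline T_o,\overline T_o]\subseteq[0,T]$ for its start. We are also given integer lags in $[1,T]$, which include the durations.

The distinct positive numbers among the lags and window endpoints are the *time parameters* $\tau=(\tau_1,\dots,\tau_D)$. We assume $D\ge1$.

### 2.2. Constraints

For $t\in\mathbb Z$, the variable $w_{o,t}$ is the fraction of operation $o$ that has started by time $t$. With $w_t=(w_{o,t})_o$, the constraints are

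$$w_{t-1}\le w_t,\qquad w_{o,t}=0\ \ (t<\underline T_o),\qquad w_{o,t}=w_{o,T}\ \ (t\ge\overline T_o), \tag{1}$$

$$Aw_t\le b+\sum_{k=1}^D P_k\,w_{t-\tau_k}\qquad\forall t\in\mathbb Z, \tag{2}$$

$$Ew_T\le b'. \tag{3}$$

We assume that (3) includes $w_T\le\mathbf 1$.

**Definition 2.1.** System (1)–(3) is *causal* if all data are integral, $b\ge0$, and $P_k\ge0$ for every $k$. Its *size* $\sigma\ge2$ is an upper bound on each of the following: $D$, the number of operations, the numbers of rows of $A$ and $E$, and the absolute values of the entries of $A,P_k,E,b,b'$.

The matrices $A$ and $E$ may have entries of either sign. The size does not involve $T$ or the values $\tau_k$.

## 3. Example applications

### 3.1. Generality of the framework

The following parts of the BGL relaxation form a causal system. Equation numbers with a letter are those of BGL.

- Capacity (1a), minimum lags (1c) and (1e), routing (2a) and the island inequalities (3b) have the form (2). Terms with lag zero go into $A$. Time connectivity (1b) is part of (1).
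- Acceptance (1f), the routing constraints (2b)–(2c) and the antichain inequalities (3a) have the form (3).
- Sector capacity (1g) bounds a sum of positive parts. It is equivalent to one row of (2) for each subset of the terms, so $\sigma$ may become exponential.
- A time-independent variable is an operation with window $\{0\}$. This covers the reversal constraints (5a)–(5b), together with any limit on the number of reversals.
- A change of capacity at date $t$ is an operation with window $\{t\}$ and final value one. The same device switches a row off outside an interval. Such changes count towards $\sigma$ and $D$.

We do not cover maximum lags (1d), overtaking variables, or constraints that sum over time, such as a limit on total delay.

### 3.2. The Job Shop Scheduling problem

Consider a job shop with $N$ operations. Their positive integer processing times $l_o\le T$ take $d$ distinct values. The relaxation $\mathrm{JS}(T)$ consists of (1) with windows $[0,T-l_o]$, the equation $w_T=\mathbf 1$, and

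$$w_{o',t}\le w_{o,t-l_o}\qquad\text{if $o'$ follows $o$ in a job},$$

$$\sum_{o\text{ on machine }r}(w_{o,t}-w_{o,t-l_o})\le1\qquad\text{for every machine }r.$$

This is a causal system with $D\le2d$ and $\sigma=2N$. The least $T$ for which it is feasible is the *LP bound* on the makespan.

Denominators have a direct meaning here. The *$K$-fold pooled shop* has $K$ copies of every job and $K$ identical parallel copies of every machine.

**Proposition 1.** *$\mathrm{JS}(T)$ has a solution with denominator $K$ if and only if the $K$-fold pooled shop has a schedule of makespan at most $T$.*

**Proof.** Start copy $k$ of operation $o$ at the first $t$ with $w_{o,t}\ge k/K$. This respects the order within each copy of each job. At most $K$ operations of one machine type overlap, so they can be assigned to $K$ machines. Conversely, round the start times of a pooled schedule down and average over the copies. ∎

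## 4. Insights from the polyhedral structure

### 4.1. A horizon-free upper bound

**Theorem 1.** *There is an absolute constant $c$ such that every feasible causal system of size $\sigma$ with $D$ time parameters has a solution with denominator*

$$K\le\exp_{2D^2+c}(\sigma).$$

*In this solution every operation has at most $K$ start times.*

**Proof.** See Appendix A. ∎

For job shops, let $K_0=\exp_{8d^2+c}(2N)$. By Proposition 1, the optimal makespan of the $K_0!$-fold pooled shop equals the LP bound. A fixed amount of pooling therefore closes the integrality gap exactly, whatever the processing times are.

### 4.2. A matching lower bound

**Theorem 2.** *For all $n,m\ge1$ there are a job shop and a horizon $T$ with the following properties.*

1. *The shop has $O(nm^2)$ operations and $O(n+m)$ distinct processing times. No job visits a machine twice.*
2. *$\mathrm{JS}(T)$ is feasible.*
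3. *In every solution of $\mathrm{JS}(T)$, some operation has at least $\mathrm{tow}(nm)$ start times.*

**Proof.** See Appendix B. ∎

**Corollary 1.** *Among feasible job shop relaxations with at most $d$ distinct processing times and at most $d^3$ operations, the worst-case least denominator is $\mathrm{tow}(\Theta(d^2))$. The same holds for the number of start times needed per operation. In terms of $N$ alone, both quantities lie between $\mathrm{tow}(\Omega(N))$ and $\mathrm{tow}(O(N^2))$.*

**Proof.** Apply Theorem 1. Then apply Theorem 2, first with $n=m$ a small constant fraction of $d$, and next with $m=1$. ∎

The quadratic height has the same source in both proofs. In the lower bound, $n$ long time spans each have $m$ digits in a large base. Then $m$ short durations read these digits, and each digit supports one exponentiation. In the upper bound, each of the $D$ time parameters can measure at most $D$ linearly independent remainders.

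**Remark 1.** Theorem 1 fails if maximum lags are allowed. For every $G\ge2$ there is a job shop with $O(1)$ operations and one maximum lag whose relaxation is feasible and forces $G$ start times on one operation. See Appendix B.6.

## 5. Computational consequences

### 5.1. Deciding the relaxation

**Theorem 3.**

(a) *Feasibility of a causal system can be decided in time $\exp_{2D^2+O(1)}(\sigma)\cdot\log T$.*

(b) *There is a constant $\varepsilon>0$ such that no deterministic algorithm decides feasibility of $\mathrm{JS}(T)$ in time polynomial in $\exp_{\lfloor\varepsilon d^2\rfloor}(N)$ and $\log T$. Nor does any do so in time polynomial in $N$, $\mathrm{tow}(\lfloor\varepsilon N\rfloor)$ and $\log T$.*

**Proof.** See Appendix C. ∎

Part (b) uses no complexity assumption. By contrast, the integer job shop problem is solved in time $N!\,\mathrm{poly}(N)\log T$ by enumerating orders.

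### 5.2. Exact scaling

**Corollary 2.** *The processing times and horizon of any job shop can be replaced by positive integers at most $\exp_{8d^2+O(1)}(N)$ so that:*

1. *for every $K\le K_0$, the same machine sequences of the $K$-fold pooled shop meet the horizon;*
2. *feasibility of the relaxation is unchanged.*

*No polynomial-time procedure that preserves the answer of the relaxation always reaches a horizon of at most $\exp_{\lfloor\varepsilon d^2\rfloor}(N)$.*

**Proof.** Frank and Tardos (1987) show the following. For $p\in\mathbb Q^k$ and a positive integer $M$, there is an integer vector $p'$ with $\|p'\|_\infty\le2^{4k^3}M^{k(k+2)}$ such that $v\cdot p$ and $v\cdot p'$ have the same sign for all integer $v$ with $\|v\|_1<M$.

Apply this to the $d$ processing times and $T$, with $M=NK_0+2$. Given machine sequences meet the horizon exactly when their precedence graph is acyclic and all its paths have length at most $T$. These comparisons are preserved, which proves 1. Theorem 1 and Proposition 1 apply to both instances and give 2.

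For the last claim, solving the scaled linear program would contradict Theorem 3(b). ∎

## 6. Conclusions

Without maximum lags, the fractionality needed for feasibility is bounded independently of the horizon. The bound is a tower whose height is quadratic in the number of time parameters, and job shops attain this order of height.

The lower bounds concern exact feasibility in the worst case, so they do not conflict with the good behavior observed in practice. In terms of the number of operations alone, the height remains open between $N$ and $N^2$.

## Appendix A. Proof of Theorem 1

We first forget exact times and keep only a coarse plan. We then shorten the plan. Finally, we choose the coarseness so that any short plan can be given exact times again.

### A.1. Plans

Fix an integer $R\ge1$. Let $0=s_1<\dots<s_\nu$ be the distinct numbers $v\cdot\tau$ with $v\in\{0,\dots,R\}^D$. Thus $\nu\le(R+1)^D$, and every window endpoint is among these numbers.

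The *phase* $\phi(t)$ of a time $t\ge0$ is the largest $\alpha$ with $s_\alpha\le t$. Put $\alpha\oplus k=\phi(s_\alpha+\tau_k)$, which is at least $\alpha$.

An *$R$-plan* is a sequence of vectors $x^1,\dots,x^H\ge0$ with phases $\alpha_1\le\dots\le\alpha_H$ such that:

- **(P1)** for every $h$,
$$A\sum_{g\le h}x^g\le b+\sum_kP_k\sum_{g<h:\ \alpha_g\oplus k\le\alpha_h}x^g;$$
- **(P2)** $x^h_o>0$ implies $\underline T_o\le s_{\alpha_h}\le\overline T_o$;
- **(P3)** $E\sum_hx^h\le b'$.

**Lemma 1.** *A feasible causal system has an $R$-plan for every $R\ge1$.*

**Proof.** For $t=0,\dots,T$, take the vector $w_t-w_{t-1}$ with phase $\phi(t)$. If $0\le t'\le t-\tau_k$, then $t'<t$ and $\phi(t')\oplus k\le\phi(t)$. Since $P_k\ge0$, (2) implies (P1). Condition (P2) holds because $\underline T_o$ is one of the $s_\alpha$. Condition (P3) is (3). ∎

### A.2. Shortening a plan

**Lemma 2.** *There is an absolute integer constant $c_1$ such that, if an $R$-plan exists, then one exists whose length and denominator are at most*

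$$f(R)=2^{(\sigma(R+1)^D)^{c_1}}.$$

**Proof.** Let $y_\beta$ be the sum of the vectors of phase $\beta$. Fix a phase $\alpha$ that occurs in the plan, with vectors $z^1,\dots,z^p$. Put $P=\sum_{k:\,\alpha\oplus k=\alpha}P_k$ and define

$$u^0=b-A\sum_{\beta<\alpha}y_\beta+\sum_kP_k\sum_{\beta<\alpha:\ \beta\oplus k\le\alpha}y_\beta,\qquad u^i=u^{i-1}+(P-A)z^i.$$

Condition (P1) for $z^i$ says $Az^i\le u^{i-1}$, or equivalently $Pz^i\le u^i$. Hence $u^i\ge0$ for $i\ge1$. Also $u^0\ge0$, by (P1) for the last vector before this phase, or by $b\ge0$ if there is none. The conditions of the other phases involve this phase only through $y_\alpha$.

Say that $z\ge0$ *leads* from $u\ge0$ to $u'\ge0$ if $u'=u+(P-A)z$. We distinguish two cases.

- It is a *step* if $Az\le u$, or equivalently $Pz\le u'$.
- It is a *glide* if every row $r$ has $(Pz)_r=0$ or $\min(u_r,u'_r)>0$.

We replace the phase by at most $2\sigma$ steps and one glide, with the same sum $y_\alpha$.

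*Opening steps.* Let $U_i$ be the union of the supports of $u^0,\dots,u^i$, and let $U=U_p$. Start at $u^0$. For each $i$ with $U_i\ne U_{i-1}$, in increasing order, apply $\epsilon z^i$ for a sufficiently small $\epsilon\in(0,\frac12]$ that depends on $i$.

Inductively, the current vector has support $U_{i-1}$. In the rows of $U_{i-1}$, a small $\epsilon$ satisfies the step inequality and keeps the entry positive. In any other row $r$ we have $u^{i-1}_r=0$. So $(Az^i)_r\le0$, and the new entry is $\epsilon u^i_r$. Thus we have made a step, and the new support is $U_i$. After at most $\sigma$ steps the support is $U$.

*Closing steps.* Let $V_i$ be the union of the supports of $u^i,\dots,u^p$. Work backwards from $u^p$. For each $i$ with $V_{i-1}\ne V_i$, in decreasing order, undo $\epsilon z^i$ for a sufficiently small $\epsilon\in(0,\frac12]$.

Inductively, the current vector has support $V_i$. In these rows a small $\epsilon$ again suffices. In any other row $r$ we have $u^i_r=0$. So $(Pz^i)_r=0$, and the preceding entry is $\epsilon u_r^{i-1}$. We obtain at most $\sigma$ steps that lead from a vector with support $V_0=U$ to $u^p$.

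*The glide.* The unused part $z$ of $y_\alpha$ satisfies $0\le z\le y_\alpha$. It leads from the end of the opening steps to the beginning of the closing steps. Both of these vectors have support $U$. For $r\notin U$ we have $0\le(Pz^i)_r\le u^i_r=0$ for all $i$, so $(Pz)_r=0$. Hence $z$ is a glide.

Do this in every phase. Now regard the resulting vectors, at most $(2\sigma+1)\nu$ in number, as unknowns. All the intermediate vectors $u$ are integral affine functions of them. Impose the following conditions:

- the step inequalities and (P3) hold;
- each entry of each unknown, and of each $u$, is zero or positive according to its present value.

The sign conditions preserve (P2). Since $P\ge0$, they also preserve the glide property.

This is a feasible system of weak and strict linear inequalities, of encoding length polynomial in $\sigma\nu$. It therefore has a rational solution of polynomial encoding length. To see this, maximize a common slack, capped at one, in the strict inequalities (Schrijver, 1986, Chapter 10). Let $Q\le2^{\mathrm{poly}(\sigma\nu)}$ be a denominator of this solution.

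Choose a positive integer $J\le2^{\mathrm{poly}(\sigma\nu)}$ with $J\ge Q\|Pz\|_\infty$ for every glide $z$. Split each glide into $J$ equal parts. The intermediate vectors are convex combinations of its two ends, so they are nonnegative. In a row with $(Pz)_r>0$ they are at least $1/Q\ge(Pz)_r/J$. Each part is therefore a step.

The result is an $R$-plan of length at most $(2\sigma+J)\nu$ with denominator $QJ$. ∎

### A.3. Choosing the coarseness

Let $F(R)=R+f(R)$. Call $R$ *stable* if, for every $v\in\{0,\dots,F(R)\}^D$ and every $k$,

$$(v\wedge R)\cdot\tau\le\tau_k\quad\Longrightarrow\quad v\cdot\tau\le\tau_k.$$

**Lemma 3.** *Let $\kappa=2D+2$, and let $Q_0\ge\sigma$ be an integer. Define $R_j=Q_j^{\kappa^D}$ and $Q_{j+1}=D\,F(R_j)$. Then one of $R_0,\dots,R_{D^2}$ is stable.*

**Proof.** Suppose that $R_j$ is unstable, with witnesses $v$ and $k$. Some entry of $v$ exceeds $R_j$, since otherwise $v\wedge R_j=v$. Hence one of the $D$ disjoint intervals

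$$\big(Q_j^{\kappa^i},\,Q_j^{\kappa^{i+1}}\big],\qquad i=0,\dots,D-1,$$

contains no entry of $v$. Write it as $(q_j,q_j^\kappa]$.

Call an entry of $v$ *large* if it exceeds $q_j^\kappa$. Let $v'$ be $v$ with its large entries set to zero, and put $y^j=e_k-v'$. Among the indices of the large entries, let $i(j)$ be the one with the greatest time parameter.

Every large entry of $v$ remains at least $q_j^\kappa$ in $v\wedge R_j$, and is at most $F(R_j)$. The inequalities $(v\wedge R_j)\cdot\tau\le\tau_k<v\cdot\tau$ therefore give

$$\|y^j\|_\infty\le q_j,\qquad q_j^\kappa\le\frac{y^j\cdot\tau}{\tau_{i(j)}}<Q_{j+1}. \tag{4}$$

We claim that $y^j$ is not in the span of the earlier vectors $y^{j'}$ with $i(j')=i(j)$. Since $Q_{j'+1}\le Q_j\le q_j$, each such vector satisfies

$$\|y^{j'}\|_\infty\le q_j,\qquad 0<y^{j'}\cdot\tau\le q_j\,\tau_{i(j)}.$$

If $y^j$ were in their span, Cramer's rule would express it through at most $D$ of them, with coefficients of absolute value at most $D!\,q_j^D$. As $q_j\ge\max(D,2)$, this would give

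$$\frac{y^j\cdot\tau}{\tau_{i(j)}}\le D\cdot D!\,q_j^{D+1}\le q_j^{2D+1}<q_j^\kappa,$$

contrary to (4).

So the vectors $y^j\in\mathbb Z^D$ that share a value of $i(j)$ are linearly independent. There are $D$ possible values, and hence at most $D^2$ unstable indices $j$. ∎

### A.4. Restoring exact times

Take a stable $R=R_j$ with $j\le D^2$, and take an $R$-plan as in Lemma 2. Define $t_h$ recursively as the largest of the following numbers:

- $s_{\alpha_h}$;
- $t_{h-1}$, if $h>1$;
- $t_g+\tau_k$, for all $g<h$ and $k$ with $\alpha_g\oplus k\le\alpha_h$.

We claim that $t_h=v^h\cdot\tau$ for some $v^h\in\{0,\dots,R+h\}^D$ with

$$(v^h\wedge R)\cdot\tau\le s_{\alpha_h}.$$

In the first two cases this is immediate by induction. In the third, put $v^h=v^g+e_k$. Then $(v^h\wedge R)\cdot\tau\le s_{\alpha_g}+\tau_k$. The left side is one of the numbers $s_\alpha$, so it is at most $s_{\alpha_g\oplus k}\le s_{\alpha_h}$. This proves the claim.

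Suppose $x^h_o>0$. By (P2), $t_h\ge\underline T_o$ and $(v^h\wedge R)\cdot\tau\le\overline T_o$. If $\overline T_o>0$, then $\overline T_o$ is a time parameter, and stability gives $t_h\le\overline T_o$. If $\overline T_o=0$, then $v^h=0$ and $t_h=0$.

Set $w_t=\sum_{h:\,t_h\le t}x^h$. We have just verified (1), and (P3) gives (3).

For (2), let $h$ be the last index with $t_h\le t$. If there is none, (2) reads $0\le b$. Otherwise $w_t=\sum_{g\le h}x^g$. Every $x^g$ that multiplies $P_k$ in (P1) has $t_g\le t_h-\tau_k\le t-\tau_k$, so it is counted in $w_{t-\tau_k}$. Thus (P1) implies (2).

The denominator of $w$ is at most $f(R_j)\le Q_{D^2+1}$. From the definitions, $Q_{j+1}\le2^{Q_j^M}$ with $M=O(D\kappa^D)=2^{O(\sigma^2)}$. Take $Q_0=\exp_{c_0}(\sigma)$, with an absolute constant $c_0$ so large that $Q^M\le2^Q$ for all $Q\ge Q_0$. Then $Q_{j+1}\le\exp_2(Q_j)$, and so

$$Q_{D^2+1}\le\exp_{2D^2+2+c_0}(\sigma).\qquad∎$$

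## Appendix B. Proof of Theorem 2

The shop has $nm$ levels. At each level, two jobs must pass through machines that have very little free capacity. This forces a Fibonacci recurrence on their start distributions, which leaves exponentially less capacity for the next level.

### B.1. Offsets

We specify a job by a *range* $[-e,s]$ and a list of *visits*. Each visit has a machine, a nominal start and a length. The nominal intervals are disjoint and lie in $[e,T-s]$. We fill the rest of $[e,T-s]$ with operations that each have a machine to themselves. These machines impose no constraint.

In a solution of $\mathrm{JS}(T)$, regard $w_{o,\cdot}$ as the distribution function of a start time. The *offset* is this start time minus the nominal start. Windows and precedence constraints then say exactly two things:

- all offsets lie in $[-e,s]$;
- for each $t$, $\Pr(\text{offset}\ge t)$ is nondecreasing along the job.

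To construct a solution, it is enough to give each job a random nondecreasing sequence of offsets in its range, one for each visit. We must then check the *load*, which is the expected number of running operations, on the shared machines. A job with range $\{0\}$ is called *fixed*.

### B.2. The instance

Let $L=nm$, and let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. Put $\eta_\ell=1$ for $\ell\le0$ and $\eta_1=1/8$. For $\ell\ge1$ define

$$R_\ell=\frac{\eta_{\ell-n}}{\eta_\ell},\qquad\eta_{\ell+1}=\frac{\eta_\ell}{F_{R_\ell+1}}.$$

The $R_\ell$ are increasing integers, with $R_1=8$ and $R_{\ell+1}\ge F_{R_\ell+1}\ge2^{R_\ell/2}$. By induction,

$$R_\ell\ge4\,\mathrm{tow}(\ell). \tag{5}$$

Identify level $\ell=(j-1)n+i$ with the pair $(i,j)$, where $1\le i\le n$ and $1\le j\le m$. Then $\eta_{i,0}=1$ and $\eta_{i,j-1}=R_{i,j}\eta_{i,j}$. For $0\le h\le m$, put

$$B=24R_L,\qquad q_h=B^{m-h},\qquad G=q_0,\qquad a_{i,h}=\sum_{g=1}^h(R_{i,g}-1)q_g,\qquad s_i=a_{i,m}.$$

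The base-$B$ digits of $s_i$ are the numbers $R_{i,g}-1$. Consequently

$$s_i<a_{i,j-1}+R_{i,j}\,q_j\le G. \tag{6}$$

There are three kinds of jobs. Times on a shared machine are measured from an origin specified below.

**Clocks.** Clock $\ell$, for $1\le\ell\le L+1$, has range $[-2G,0]$. All its visits have length $G$. It visits a machine called *reader $\ell-1$* at nominal time $2G$. It then visits *switch $\ell$* at time $0$. Finally, it visits each machine that it *guards* at time $0$. On each switch, a fixed job occupies $[-G,0)$.

**Starters.** Seven jobs with range $[0,7G/8]$ each visit reader $0$ at time $0$, with length $G/8$.

**Pairs.** Level $\ell=(i,j)$ has two jobs $X$ and $\bar X$, both with range $[-G,s_i]$. The level has its own machines, listed in Table 1.

**Table 1.** The machines of level $\ell=(i,j)$, in order. Visits are given as (nominal start, length).

| Machine | Guarded by | $X$ | $\bar X$ |
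|---|---|---|---|
| gate $0$ | none | $(0,G)$ | $(0,G)$ |
| gate $h$, for $h=1,\dots,j$ | clock $(i,h)$ | $(0,q_h)$ | $(0,q_h)$ |
| test | clock $\ell$ | $(0,2q_j)$ | $(2q_j,q_j)$ |
| reader $\ell$ | clock $\ell$ | no visit | $(0,q_j)$ |
| exit | clock $\ell$ | $(0,q_j)$ | $(0,q_j)$ |

Order the shared machines as follows: reader $0$, switch $1$, level $1$, switch $2$, level $2$, and so on, ending with switch $L+1$. The $k$th machine has origin $8kG$. The horizon $T$ is the last origin plus $8G$.

Each job meets its machines in this order. Every interval that remains to be filled has length at least $4G$.

### B.3. Every solution is spread out

Fix a solution. Let $z_\ell$ be the probability that clock $\ell$ has offset $-2G$ on reader $\ell-1$. With this offset it occupies $[0,G)$ there. Call the clock *sound* if $z_\ell\le\eta_\ell$.

On its switch, a clock must avoid the fixed job, so its offset is $-2G$ or $0$. A sound clock therefore has offset $0$ with probability at least $1-\eta_\ell$, both there and on all later visits. **On every machine it guards, the other jobs then have load at most $\eta_\ell$ throughout $[0,G)$.**

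**Lemma 4.** *Suppose that clocks $(i,1),\dots,(i,j)$ are sound. Let two jobs $X,\bar X$ with range $[-G,s_i]$ visit gates $0,\dots,j$, then any other machines, and then an exit, with gates and exit as in Table 1.*

*Write $R=R_{i,j}$, $\eta=\eta_{i,j}$, $q=q_j$ and $a=a_{i,j-1}$. Call $[a+(k-1)q,\,a+kq)$ cell $k$.*

*Then there are $x_1,\dots,x_R\in[0,1]$ with the following property. On every visit from gate $j$ to the exit, the offset lies in cell $k$ with probability $\eta x_k$ for $X$, and with probability $\eta(1-x_k)$ for $\bar X$.*

**Proof.** Let $\mu_h(t)$ be the sum, over both jobs, of $\Pr(\text{offset}\ge t)$ at gate $h$. Define $\mu_*(t)$ likewise at the exit. Then $\mu_0\le\dots\le\mu_j\le\mu_*$.

At gate $0$, every negative offset occupies period $-1$. Hence $\mu_0(0)\ge2-1=\eta_{i,0}$.

At gate $h\ge1$, all offsets in an interval $[t,t+q_h)\subseteq[0,G)$ occupy period $t+q_h-1$. Hence

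$$\mu_h(t)-\mu_h(t+q_h)\le\eta_{i,h}.$$

If $\mu_{h-1}(a_{i,h-1})\ge\eta_{i,h-1}$, it follows from this and (6) that

$$\mu_h(a_{i,h-1}+kq_h)\ge(R_{i,h}-k)\,\eta_{i,h}\qquad(0\le k\le R_{i,h}).$$

The case $k=R_{i,h}-1$ continues the induction. We obtain $\mu_j(a+kq)\ge(R-k)\eta$ for $0\le k\le R$.

At the exit, (6) gives $\mu_*(a+Rq)=0$. The same capacity bound then gives $\mu_*(a+kq)\le(R-k)\eta$. Therefore

$$\mu_j(a+kq)=\mu_*(a+kq)=(R-k)\eta.$$

Each job's own tail probability at $a+kq$ is nondecreasing along the job. It must therefore be constant from gate $j$ to the exit. Taking differences in $k$ proves the lemma. ∎

The starters use volume $7G/8$ inside $[0,G)$ on reader $0$. Thus $z_1\le1/8$, and clock $1$ is sound.

Suppose that clocks $1,\dots,\ell$ are sound, and apply Lemma 4 to level $\ell$. Consider period $a+kq-1$ of the test machine. It is occupied by $X$ from cells $k-1$ and $k$, and by $\bar X$ from cell $k-2$. This gives

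$$x_1+x_2\le1,\qquad x_{k-1}+x_k\le x_{k-2}\quad(3\le k\le R).$$

The same period of reader $\ell$ gives $\eta(1-x_k)+z_{\ell+1}\le\eta$. So $x_k\ge z_{\ell+1}/\eta$ for all $k$.

Downward induction on $k$ yields $x_k\ge F_{R+1-k}\,z_{\ell+1}/\eta$. Hence

$$1\ge x_1+x_2\ge F_{R+1}\,z_{\ell+1}/\eta,$$

and clock $\ell+1$ is sound.

All clocks are therefore sound. At the exit of level $L$, each of the $R_L$ cells carries positive mass. One of the two exit operations thus has at least $R_L/2$ start times. By (5), this is at least $\mathrm{tow}(nm)$.

### B.4. A feasible solution

Give clock $\ell$ offset $-2G$ on all its visits with probability $\eta_\ell$, and offset $0$ otherwise. Make each starter uniform on $\{0,G/8,\dots,7G/8\}$. This satisfies reader $0$ and all switches.

At level $(i,j)$, use the notation of Lemma 4 and put $x_k=F_{R+1-k}/F_{R+1}$. Consider the digit vectors $(k_1,\dots,k_j)$ with $1\le k_h\le R_{i,h}$. There are $1/\eta$ of them. Each defines the offset $\sum_{g\le h}(k_g-1)q_g$ at gate $h$, and keeps the offset of gate $j$ afterwards.

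Job $X$ uses this sequence of offsets with probability $\eta x_{k_j}$. Job $\bar X$ uses it with probability $\eta(1-x_{k_j})$. These probabilities sum to one over both jobs together. Each job puts its remaining probability on the constant offset $-G$, so these remainders also sum to one.

On every machine of the level, the early part of the guarding clock, if there is one, lies in $[-2G,-G)$. The remainders lie in $[-G,0)$. On the reader, the late part of clock $\ell+1$ lies in $[2G,3G)$. All other work lies in $[0,G)$, where the loads are as follows.

- **Gate 0.** The load is one.
- **Gate $h\ge1$.** Distinct prefixes $(k_1,\dots,k_h)$ occupy disjoint intervals, each with mass $\eta_{i,h}$. The clock has load $1-\eta_{i,h}$. The exit is the same as gate $j$.
- **Test.** Distinct prefixes $(k_1,\dots,k_{j-1})$ occupy disjoint blocks, since $(R+2)q_j\le q_{j-1}$. Slot $k$ of a block has load $\eta(x_k+x_{k-1}+\bar x_{k-2})$. Here $\bar x_k=1-x_k$, and terms with an index outside $1,\dots,R$ are zero. By the Fibonacci recurrence, this is at most $\eta$. The clock has load $1-\eta$.
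- **Reader.** The total load is at most $(1-\eta)+\eta(1-1/F_{R+1})+\eta_{\ell+1}=1$.

So $\mathrm{JS}(T)$ is feasible.

### B.5. Counting

There are $O(nm^2)$ shared machines, each with $O(1)$ visits. The visits have $O(m)$ distinct lengths.

Apart from those of the starters, every interval to be filled has length $kG+rq_h-s$, where

$$3\le k=O(nm^2),\qquad |r|\le3,\qquad h\ge1,\qquad s\in\{0,s_1,\dots,s_n\}.$$

Write $k-2=k_0+k_1m+k_2m^2$ with $0\le k_0,k_1<m$ and $k_2=O(n)$. Fill the interval with operations of lengths

$$G+rq_h,\qquad G-s,\qquad k_0G,\qquad k_1mG,\qquad k_2m^2G,$$

omitting zeros. The shop then has $O(nm^2)$ operations and $O(n+m)$ distinct processing times. ∎

### B.6. Proof of Remark 1

Let $G\ge2$ be arbitrary. Keep only reader $0$, clock $1$ and its switch.

Replace the starters by one job with range $[0,G-1]$. It visits reader $0$ twice, at nominal times $-G$ and $1$, each time with length $G$. A maximum lag of $G+1$ forces the two offsets to have the same distribution. The job therefore uses expected volume $G-1$ in $[0,G)$, and so $z_1\le1/G$.

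Add a machine guarded by the clock. Add a job with range $[0,G-1]$ and a unit visit at time $0$ on this machine. Each of its offsets has probability at most $1/G$, so all $G$ offsets are used.

Uniform offsets for both jobs, together with $z_1=1/G$, are feasible. ∎

## Appendix C. Proof of Theorem 3

### C.1. The algorithm

Enumerate $K$ up to the bound of Theorem 1. Enumerate the vectors $w_T\ge0$ with denominator $K$ that satisfy (3). Each choice divides the operations into at most $\sigma K$ units of mass $1/K$, with unknown integer start times $t_u$.

For all units $u,u'$ and all $l\in\{0,\tau_1,\dots,\tau_D\}$, guess whether $t_u+l\le t_{u'}$. Since $P_k\ge0$ and $b\ge0$, constraint (2) needs checking only at the times $t_{u'}$. There it is determined by the guesses.

The guesses and the windows form a system of integer difference constraints, which the Bellman–Ford algorithm decides. The total time is $2^{\mathrm{poly}(\sigma K)}\log T$. This proves (a).

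### C.2. The lower bound

Let $n$ be the length of an input word. Take $m=n$ for the first claim of (b), and $m=1$ for the second. With the numbers of Appendix B, put $R=R_L$, $\eta=\eta_L$ and $W=\lfloor\sqrt R\rfloor$.

The number $R$ is computable from $n$ in time polynomial in $\log R$. Hence $\lfloor R^{1/5}\rfloor$ is time-constructible. By the time hierarchy theorem (Hartmanis & Stearns, 1965), some language is decidable in time $O(R^{1/5})$ but not in time $O(R^{1/20})$. For large $n$, a one-tape machine decides it in $O(R^{2/5})<W/4$ steps. We let this machine stay put once it halts.

**The computation as a string.** Let $\Gamma$ be the alphabet of configurations, and let $\delta:\Gamma^3\to\Gamma$ be the local update rule. Let $\gamma_1,\dots,\gamma_{W+1}$ be the initial configuration, with the input starting at position $\lfloor W/2\rfloor$ and blanks elsewhere. Put

$$\gamma_k=\delta(\gamma_{k-W-1},\gamma_{k-W},\gamma_{k-W+1})\qquad(W+2\le k\le R).$$

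The head never approaches the end of a block of length $W$. These blocks are therefore the successive configurations. The machine rejects exactly when some $\gamma_k$ contains the rejecting state.

We now extend the shop of Appendix B, placing all new machines after the old ones.

**An extra clock.** This job has range $[-8G/3,0]$. Its first visit has nominal start $8G/3$ and length $G/3$, on a new machine guarded by clock $L$. It then visits a switch and guards machines in the usual way.

Any offset at most $-2G$ places the first visit inside $[0,G)$. By volume, this has probability at most $3\eta$. On the switch, the offset is either at most $-2G$ or zero. The extra clock therefore leaves capacity at most $3\eta$ on $[0,G)$.

This bound is attained. Give the first visit the offsets $-8G/3$, $-7G/3$ and $-2G$, each with probability $\eta$ and each followed by $-2G$ on all later visits. Use offset zero otherwise.

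**Symbol pairs.** For each $\gamma\in\Gamma$, add a pair $X_\gamma,\bar X_\gamma$ with its own gates and exit, as in level $L$. Since $q_m=1$, each cell is a single offset. Between the gates and the exits, insert the following machines. The pairs visit them with length one.

1. For each triple $(\alpha,\beta,\gamma)\in\Gamma^3$, add a machine guarded by the extra clock. The jobs $X_\alpha$, $X_\beta$, $X_\gamma$ and $\bar X_{\delta(\alpha,\beta,\gamma)}$ visit it at nominal times $W+1$, $W$, $W-1$ and $0$. A job may visit this machine more than once.
2. Split $1,\dots,W+1$ into $O(n)$ intervals on which $\gamma_k$ has a constant value $\gamma$. For each interval, add a machine that $\bar X_\gamma$ visits at time $0$. A fixed job occupies the cells of that interval.
3. For each rejecting symbol $\gamma$, add a machine that $X_\gamma$ visits at time $0$. A fixed job occupies all $R$ cells.

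**Correctness.** In any solution, Lemma 4 supplies numbers $x_{\gamma,k}\in[0,1]$. The machines of type 2 force $x_{\gamma_k,k}=1$ for $k\le W+1$. For $W+2\le k\le R$, those of type 1 force

$$x_{\alpha,k-W-1}+x_{\beta,k-W}+x_{\gamma,k-W+1}+\big(1-x_{\delta(\alpha,\beta,\gamma),k}\big)\le3.$$

By induction, $x_{\gamma_k,k}=1$ for every $k$. The machines of type 3 then show that the input is accepted.

Conversely, suppose that the input is accepted. Schedule each new pair as in B.4, with $x_k=1$ if $\gamma_k=\gamma$ and $x_k=0$ otherwise. The gates and exits are feasible as before, and the fixed jobs are avoided.

On a machine of type 1, the remainders at offset $-G$ occupy four different periods of $[-G,0)$. Distinct digit prefixes occupy disjoint blocks, since $R+W+1\le B$. Within a block, at most three of the four visits are present in any period, by the definition of $\gamma_k$. Their load is at most $3\eta$. So $\mathrm{JS}(T)$ is feasible.

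**Running time.** The extension adds $O(n+m)$ operations. Hence $d\le Cn$ and $N\le Cnm^2$, for a constant $C$ that we may take to serve both choices of $m$. Also $\log T=O(\log^2R)$, and the instance is built in time polynomial in $\log R$.

Take $\varepsilon=1/(2C^2)$ and $n$ large. By (5),

$$\exp_{\lfloor\varepsilon d^2\rfloor}(N)\le\mathrm{tow}(n^2-1)\le\log_2R\qquad(m=n),$$

$$\mathrm{tow}(\lfloor\varepsilon N\rfloor)\le\mathrm{tow}(n-1)\le\log_2R\qquad(m=1).$$

Either algorithm excluded in (b) would thus decide the language in time polynomial in $\log R$. This contradicts the choice of the language. ∎
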